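# A short proof that deep learning circumvents the curse of dimensionality in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bauer and Kohler showed that least squares estimates based on multilayer sigmoidal networks converge at a rate independent of the input dimension if the regression function has a smooth hierarchical structure. We give a short, self-contained proof of their theorem, with the same estimate, the same activation functions and the same rate. The approximating network is given by one explicit formula, an iterated finite difference of the activation function. Its error is small in the supremum norm, so no exceptional sets occur.

*AMS classification:* Primary 62G08; secondary 62G20, 41A25.

*Key words and phrases:* curse of dimensionality, finite differences, neural networks, nonparametric regression, rate of convergence.

## 1 Introduction

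### 1.1 Nonparametric regression

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $\mathbb R^d\times\mathbb R$, with $\mathbf EY^2<\infty$. The task is to estimate the regression function $m(x)=\mathbf E\{Y\mid X=x\}$ from the $n$ observed pairs. Write $\|f\|_2^2=\int f^2\,d\mathbf P_X$. Every measurable $f$ satisfies

$$\mathbf E(Y-f(X))^2-\mathbf E(Y-m(X))^2=\|f-m\|_2^2, \tag{1}$$

and an estimate $m_n$ is therefore judged by $\mathbf E\|m_n-m\|_2^2$.

### 1.2 Rate of convergence

A rate of convergence can only be guaranteed under regularity assumptions on $m$.

**Definition 1.** Let $p=q+s$ with $q\in\mathbb N_0$ and $0<s\le1$. A function $f:\mathbb R^d\to\mathbb R$ is **$(p,C)$-smooth** if it is $q$ times continuously differentiable and each partial derivative $\partial^\nu f$ of order $q$ obeys $|\partial^\nu f(x)-\partial^\nu f(z)|\le C\|x-z\|^s$ for all $x,z$.

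For such functions the minimax rate is $n^{-2p/(2p+d)}$ (Stone (1982)).

### 1.3 Curse of dimensionality

This rate is slow when $d$ is large, and improving it requires structure. The following model of Kohler and Krzyżak (2017) covers additive, interaction, single index and projection pursuit models.

**Definition 2.** Let $1\le d^*\le d$. **Generalized hierarchical interaction models of order $d^*$** for $m:\mathbb R^d\to\mathbb R$ are defined recursively.

**a)** Level $0$ means that $m(x)=f(Ax)$ with $A\in\mathbb R^{d^*\times d}$ and $f:\mathbb R^{d^*}\to\mathbb R$.

**b)** Level $l+1$ means that
$$m(x)=\sum_{k=1}^K g_k\big(f_{1,k}(x),\dots,f_{d^*,k}(x)\big),$$
where $g_k:\mathbb R^{d^*}\to\mathbb R$ and each $f_{j,k}$ satisfies a model of order $d^*$ and level $l$.

**c)** The model is **$(p,C)$-smooth** if every function used to build it is $(p,C)$-smooth.

After adding zero summands, we may use the same $K$ throughout the model.

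### 1.4 Neural networks

Kohler and Krzyżak (2017) showed for $p\le1$ that neural network estimates attain the rate $n^{-2p/(2p+d^*)}$ in this model, up to a logarithmic factor. Bauer and Kohler (2019) extended this to all $p>0$. We refer to their preprint of March 23, 2017.

Most of their proof concerns approximation. They represent polynomials in a generic basis of powers of affine functions, approximate these powers by networks, and switch the networks off outside a polytope. The result is accurate only away from the faces of a grid. They shift the grid until the bad set has small measure, follow such sets through the levels of the model, and bound the network separately on them.

Later work obtains uniform approximation for other classes of networks. Yarotsky (2017), Schmidt-Hieber (2020) and Kohler and Langer (2021) use ReLU networks, and Ohn and Kim (2019) use general activation functions with growing depth. Gühring and Raslan (2021) work with approximate partitions of unity. For the logistic function, Langer (2021) combines $2^d$ shifted grids in a network with at least eight hidden layers, and Kohler (2025) decomposes a piecewise Taylor polynomial along orthants. Liu et al. (2026) treat infinitely differentiable activation functions at depth seven. These constructions use subnetworks to multiply local approximations by localizing functions.

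The result closest to our approximation theorem is due to De Ryck, Lanthaler and Mishra (2021), who obtain uniform bounds for tanh networks with two hidden layers. Their second layer multiplies a polynomial by one bump function per coordinate. This relies on derivatives of the activation function whose order grows with the dimension. The theorem of Bauer and Kohler does not provide these: for $p\le 1$ it allows activation functions with only one derivative. We know of no earlier proof of that theorem in its full generality other than the original one.

### 1.5 Main results in this article

We prove the theorem of Bauer and Kohler from two observations about the activation function $\sigma$.

1. For a polynomial $P$ of degree at most $q$, differences of $\sigma$ of order exactly $q$ approximate $P(u)\,\sigma^{(q)}(t)$, *uniformly in the bias $t\in\mathbb R$*.
2. Substitute for $t$ a sum of steep steps located at a grid point, and take the alternating sum over the corners of a grid cell. This turns $\sigma^{(q)}(t)$ into a weight that is bounded everywhere and negligible away from the cell. The sum of these weights telescopes to a nonzero constant, up to a negligible error.

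The same neurons thus produce both the Taylor polynomials and a signed partition of unity, and the two need not be multiplied afterwards. Since telescoping is an algebraic identity, points near the faces of the grid need no special treatment. Polynomial bases, polytopes, shifted grids and exceptional sets all disappear from the proof.

We have not found this combination in the literature, but its ingredients are known. Obtaining monomials from differences of $\sigma$ is classical; see Pinkus (1999), and Lin, Tegmark and Rolnick (2017) for a product of $q$ factors from $2^q$ neurons. Localization by a sum of steps inside a second neuron appears in Mhaskar (1993) and Chui, Li and Mhaskar (1994). Telescoping differences of sigmoids are used, e.g., by Costarelli and Spigler (2013). The corner sum is the familiar formula for the probability of a rectangle in terms of a distribution function.

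The division into an error bound, a covering bound and an induction over levels follows Kohler and Krzyżak (2017) and Bauer and Kohler (2019). Lemma 1 is a variant of a standard bound (cf. Györfi et al. (2002), Chapter 11, and Bagirov, Clausen and Kohler (2009)), which we prove by exponential moments in the manner of Barron (1991). None of the cited results is assumed in the proofs.

### 1.6 Notation

We write $\|x\|$ and $\|x\|_\infty$ for the Euclidean and maximum norms, and $|e|=\sum_je_j$ for a multi-index $e$. For a function $f$, $\|f\|_\infty$ is its supremum norm, $\|f\|_{\infty,Q}$ its supremum norm on $Q$, and $\operatorname{Lip}(f)$ its Lipschitz constant. Truncation and differences are denoted by

$$T_\beta z=\max\{-\beta,\min\{\beta,z\}\},\qquad \Delta_vF(t)=F(t+v)-F(t).$$

The covering number $\mathcal N(\delta,\mathcal G,Q)$ is the smallest size of a subset of $\mathcal G$ that comes within $\delta$ of every member of $\mathcal G$ in the norm $\|\cdot\|_{\infty,Q}$.

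The letter $c$ denotes positive constants that may change at each occurrence. They may depend on the fixed data, such as $\sigma$, the dimensions and the function being approximated. They never depend on the parameters $n,M,\alpha,J,B,\varepsilon$, on grid indices, or on the point of evaluation.

### 1.7 Outline

Section 2 defines the estimate and states the theorem, which is proved in Section 3.

## 2 Nonparametric regression estimation by multilayer feedforward neural networks

The networks are those of Bauer and Kohler. Given $M\in\mathbb N$, $N\in\mathbb N_0$ and $\alpha>0$, put $M^*=\binom{d^*+N}{d^*}(N+1)(M+1)^{d^*}$. The class $\mathcal F_{M,N,d^*,d,\alpha}$ consists of the functions

$$x\mapsto\mu_0+\sum_{i=1}^{M^*}\mu_i\,\sigma\Big(\lambda_{i,0}+\sum_{j=1}^{4d^*}\lambda_{i,j}\,\sigma\Big(\theta_{i,j,0}+\sum_{v=1}^d\theta_{i,j,v}\,x_v\Big)\Big) \tag{2}$$

on $\mathbb R^d$ with all weights in $[-\alpha,\alpha]$. Set $\mathcal H^{(0)}=\mathcal F_{M,N,d^*,d,\alpha}$ and

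$$\mathcal H^{(l)}=\Big\{\sum_{k=1}^K g_k(f_{1,k},\dots,f_{d^*,k})\ :\ g_k\in\mathcal F_{M,N,d^*,d^*,\alpha},\ f_{j,k}\in\mathcal H^{(l-1)}\Big\}. \tag{3}$$

The least squares estimate, taken as usual to be measurable, is

$$\tilde m_n\in\arg\min_{h\in\mathcal H^{(l)}}\frac1n\sum_{i=1}^n(Y_i-h(X_i))^2. \tag{4}$$

**Definition 3.** A nondecreasing Lipschitz function $\sigma:\mathbb R\to[0,1]$ is **$N$-admissible** if

(i) its derivatives up to order $N+1$ exist and are continuous and bounded;

(ii) at some point none of its derivatives up to order $N$ vanishes;

(iii) $1-\sigma(y)\le1/y$ and $\sigma(-y)\le1/y$ for all $y>0$.

**Theorem 1** (Bauer and Kohler). *Suppose that $\operatorname{supp}(X)$ is bounded and that $\mathbf E\exp(c_1Y^2)<\infty$ for some $c_1>0$. Suppose that $m$ satisfies a $(p,C)$-smooth generalized hierarchical interaction model of order $d^*$ and level $l$, with $p=q+s$ as in Definition 1, in which all functions $g_k$ are Lipschitz with constant $L$. Let $N\ge q$ and let $\sigma$ be $N$-admissible. Put*

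$$M_n=\Big\lceil n^{\frac1{2p+d^*}}\Big\rceil,\qquad \eta_n=\log(n)^{\frac{3(N+3)}{N+q+3}}\,n^{-\frac{2(N+1)p+2d^*}{2p+d^*}},\qquad \alpha_n=\log(n)\,\frac{M_n^{d^*+p(2N+3)+1}}{\eta_n}.$$

*Define $\tilde m_n$ by (4), with $M=M_n$, $\alpha=\alpha_n$ and the values $K,d,d^*$ of the model. Let $m_n=T_{c_2\log(n)}\tilde m_n$ with $c_2>0$. Then there is a constant $c_3$ such that, for all sufficiently large $n$,*

$$\mathbf E\int|m_n(x)-m(x)|^2\,\mathbf P_X(dx)\le c_3\log(n)^3\,n^{-\frac{2p}{2p+d^*}}.$$

**Remark 1.** The original statement also assumes that the derivatives of $g_k$ and $f_{j,k}$ up to order $q$ are globally bounded. We do not need this. Nor do we use condition (ii) or the monotonicity of $\sigma$.

## 3 Proofs

### 3.1 Outline of the proof of Theorem 1

Lemma 1 bounds the error of the estimate by a covering number and an approximation error. Lemma 2 bounds the covering number. Sections 3.2 and 3.3 treat the approximation error.

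**Lemma 1.** *Let $Q=\operatorname{supp}(X)$ and $\beta,\delta>0$, and suppose that $\|m\|_{\infty,Q}\le\beta$. Let $\tilde m_n$ be a least squares estimate over a class $\mathcal G$ of measurable functions with $\mathcal N=\mathcal N(\delta,\mathcal G,Q)<\infty$. Put $m_n=T_\beta\tilde m_n$ and $\tau=4\,\mathbf E\{Y^21_{\{|Y|>\beta\}}\}$. Then*

$$\mathbf E\|m_n-m\|_2^2\le2\inf_{f\in\mathcal G}\|f-m\|_2^2+\frac{64\beta^2\log\mathcal N}{n}+12\beta\delta+4\tau.$$

**Proof.** Define
$$\rho_f(x,y)=\big((y-f(x))^2-(y-m(x))^2\big)1_{\{|y|\le\beta\}},$$
$$R_n(f)=\frac1n\sum_{i=1}^n\rho_f(X_i,Y_i),\qquad Z(f)=\tfrac12\|f-m\|_2^2-R_n(f).$$

Let $|f|\le\beta$. Factoring the difference of squares gives $|\rho_f|\le4\beta|f-m|\le8\beta^2$ on $Q\times\mathbb R$. Since $(y-f(x))^2\le4y^2$ for $|y|>\beta$, identity (1) gives $\mathbf E\rho_f(X,Y)\ge\|f-m\|_2^2-\tau$. Put $\gamma=1/(32\beta^2)$. From $e^{-z}\le1-z+z^2$ for $|z|\le1$ we obtain

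$$\mathbf Ee^{-\gamma\rho_f(X,Y)}\le1+\gamma\tau-(\gamma-16\beta^2\gamma^2)\|f-m\|_2^2\le\exp\Big(\gamma\tau-\frac\gamma2\|f-m\|_2^2\Big).$$

By independence, $\mathbf Ee^{\gamma nZ(f)}\le e^{\gamma n\tau}$.

Take a smallest $\delta$-cover of $\mathcal G$, and let $f_1,\dots,f_{\mathcal N}$ be its members truncated at $\beta$. Jensen's inequality yields

$$\mathbf E\max_jZ(f_j)\le\frac1{\gamma n}\log\sum_j\mathbf Ee^{\gamma nZ(f_j)}\le\tau+\frac{32\beta^2\log\mathcal N}n.$$

Some $f_j$ is within $\delta$ of $m_n$ on $Q$. Factoring squares again shows that $Z(m_n)\le Z(f_j)+6\beta\delta$ almost surely for this $j$. Hence

$$\mathbf EZ(m_n)\le\tau+\frac{32\beta^2\log\mathcal N}n+6\beta\delta. \tag{5}$$

Finally, $|y-T_\beta z|\le|y-z|$ when $|y|\le\beta$. Together with the minimizing property of $\tilde m_n$, this gives, for every $f\in\mathcal G$,

$$R_n(m_n)\le\frac1n\sum_{i=1}^n\Big((Y_i-f(X_i))^2-(Y_i-m(X_i))^21_{\{|Y_i|\le\beta\}}\Big).$$

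Thus $\mathbf ER_n(m_n)\le\|f-m\|_2^2+\tau$ by (1). Add this to (5) and multiply by two. $\square$

**Lemma 2.** *In the setting of Theorem 1, with $Q=\operatorname{supp}(X)$ and $n$ sufficiently large,*
$$\log\mathcal N(1/n,\mathcal H^{(l)},Q)\le c\log(n)\,M_n^{d^*}.$$

**Proof.** A member of $\mathcal H^{(l)}$ consists of a fixed number of networks of the form (2). We can therefore write it as $h_w$, with weight vector $w\in[-\alpha_n,\alpha_n]^W$ and $W\le cM_n^{d^*}$.

Fix $x\in Q$. Say that a function of $w$ has *size at most $b$* if it is bounded by $b$ and $b$-Lipschitz for the maximum norm. Choose $b_0\in[2,n^c]$ at least as large as $\alpha_n$, $\operatorname{Lip}(\sigma)$, $\sup_{z\in Q}\|z\|_\infty$ and the number of terms in each sum in (2) and (3). The individual weights and the coordinates of $x$ have size at most $b_0$.

Consider functions of size at most $b$, where $b\ge b_0$. Multiplying two of them, adding at most $b_0$ of them, or applying $\sigma$ to one of them gives size at most $2b^2\le b^3$. The value $h_w(x)$ arises by nesting these operations to a depth that depends only on $l$. So $w\mapsto h_w(x)$ is $n^{c_4}$-Lipschitz, with $c_4$ independent of $n$ and $x$.

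A grid of weight vectors with spacing $n^{-c_4-1}$ thus gives a $1/n$-cover with at most $(2\alpha_nn^{c_4+1}+1)^W\le n^{cW}$ members. $\square$

### 3.2 Approximation of smooth functions by multilayer feedforward neural networks

In Sections 3.2 and 3.3, $p=q+s$ is as in Definition 1, $N\ge q$, and $\sigma$ is $N$-admissible. In particular, $\sigma^{(q)}$ is bounded and Lipschitz.

**Theorem 2.** *Let $g:\mathbb R^r\to\mathbb R$ be $(p,C)$-smooth, let $A\in\mathbb R^{r\times d}$, and let $Q\subset\mathbb R^d$ be bounded. There is a constant $c$ such that, whenever $M\ge c$ and $\alpha\ge cM^{r+1+p(q+1)}$, some $\hat g\in\mathcal F_{M,N,r,d,\alpha}$ satisfies*
$$|\hat g(x)-g(Ax)|\le cM^{-p}\qquad\text{for all }x\in Q.$$

The next two lemmas are the two observations of Section 1.5. We use the identities

$$\Delta_{v_1}\cdots\Delta_{v_i}F(t)=\sum_{e\in\{0,1\}^i}(-1)^{i-|e|}F(t+e^Tv)=v_1\cdots v_i\int_{[0,1]^i}F^{(i)}(t+y^Tv)\,dy. \tag{6}$$

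The first holds for every $F$. The second holds for $i$ times continuously differentiable $F$, by $i$ applications of the fundamental theorem of calculus.

By (iii), $\sigma$ is not constant, so we can fix $t_1$ with $\sigma'(t_1)\ne0$.

**Lemma 3.** *Let $0<\varepsilon\le1$, and let $P$ be a polynomial on $\mathbb R^r$ of total degree at most $q$ with coefficients in $[-b,b]$. There is a linear combination $\Phi(t,u)$ of at most $(2r+2)^q$ terms*

$$\sigma\Big(t+\lambda_0+\sum_{j=1}^r\lambda_j\,\sigma(t_1+\varepsilon u_j)\Big),\qquad|\lambda_0|,\dots,|\lambda_r|\le c, \tag{7}$$

*with coefficients bounded by $b\varepsilon^{-q}$, such that for all $u\in[-1,1]^r$*

$$\|\Phi(\cdot,u)-P(u)\,\sigma^{(q)}\|_\infty\le cb\varepsilon\qquad\text{and}\qquad\operatorname{Lip}(\Phi(\cdot,u))\le cb.$$

*Here $c$ depends only on $\sigma$, $q$ and $r$.*

**Proof.** If $q=0$, then $P$ is constant and we take $\Phi(t,u)=P\,\sigma(t)$.

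Let $q\ge1$ and put $u_0=1$. Every monomial of degree at most $q$ is a product $u_{j_1}\cdots u_{j_q}$ of exactly $q$ factors, with indices in $\{0,\dots,r\}$. There are at most $(r+1)^q$ monomials. By linearity it suffices to treat one of them, with $b=1$, using $2^q$ terms. Set

$$v_i=\frac{\sigma(t_1+\varepsilon u_{j_i})-\sigma(t_1)}{\sigma'(t_1)},\qquad\Phi(t,u)=\varepsilon^{-q}\Delta_{v_1}\cdots\Delta_{v_q}\sigma(t).$$

The first identity in (6) shows that $\Phi$ has the required form. The second gives

$$\Phi(t,u)=\Big(\prod_{i=1}^q\frac{v_i}\varepsilon\Big)\int_{[0,1]^q}\sigma^{(q)}(t+y^Tv)\,dy.$$

Since $\sigma''$ is bounded, $|v_i/\varepsilon-u_{j_i}|\le c\varepsilon$, and in particular $|v_i|\le c\varepsilon$. Hence the product is bounded by $c$ and is within $c\varepsilon$ of the monomial. The integral is within $c\varepsilon$ of $\sigma^{(q)}(t)$, and its Lipschitz constant in $t$ is at most $\operatorname{Lip}(\sigma^{(q)})$. Both bounds follow. $\square$

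For the second lemma, let $J\ge2$ be an integer, $B>0$, $t_0\in\mathbb R$ and $I=\{-J,\dots,J-1\}^r$. For $k\in\mathbb Z^r$, $u\in\mathbb R^r$ and $F:\mathbb R\to\mathbb R$ define

$$S_k(u)=t_0+\sum_{j=1}^r\sigma\big(B(Ju_j-k_j)\big),\qquad D_{k,u}F=\sum_{e\in\{0,1\}^r}(-1)^{|e|}F\big(S_{k+e}(u)\big).$$

The corner sum $D_{k,u}F$ is linear in $F$, and $|D_{k,u}F|\le2^r\|F\|_\infty$.

**Lemma 4.** *Let $F$ be Lipschitz and $u\in[-\frac12,\frac12]^r$.*

**a)** *If $\|Ju-k\|_\infty\ge2$, then $|D_{k,u}F|\le2^{r-1}\operatorname{Lip}(F)/B$.*

**b)** *We have $\big|\sum_{k\in I}D_{k,u}F-\Delta_1^rF(t_0)\big|\le r2^r\operatorname{Lip}(F)/B$.*

**Proof.** a) Choose $j$ with $|Ju_j-k_j|\ge2$. The numbers $Ju_j-k_j$ and $Ju_j-k_j-1$ are both at least $1$ or both at most $-1$. By (iii), changing $e_j$ therefore changes $S_{k+e}(u)$ by at most $1/B$. It also reverses the sign $(-1)^{|e|}$. Pairing the terms that differ only in $e_j$ proves the claim.

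b) The sum telescopes in each coordinate, and only the corners of the whole grid remain:

$$\sum_{k\in I}D_{k,u}F=\sum_{e\in\{0,1\}^r}(-1)^{|e|}F\big(S_{J(2e-\mathbf 1)}(u)\big),\qquad\mathbf 1=(1,\dots,1).$$

Since $Ju_j+J\ge1$ and $Ju_j-J\le-1$, condition (iii) shows that $S_{J(2e-\mathbf 1)}(u)$ is within $r/B$ of $t_0+r-|e|$. Finally, replacing $e$ by $\mathbf 1-e$ in (6) gives $\sum_e(-1)^{|e|}F(t_0+r-|e|)=\Delta_1^rF(t_0)$. $\square$

**Proof of Theorem 2.** Replacing $g$ by $g(a\,\cdot)$ and $A$ by $A/a$ for a large constant $a$, we may assume that $u=Ax$ lies in $[-\frac12,\frac12]^r$ for all $x\in Q$.

*The network.* There is a $t_0$ with
$$\kappa:=\Delta_1^r\sigma^{(q)}(t_0)\ne0.$$
Otherwise (6), applied to $F=\Delta_1^r\sigma$, would give $\Delta_1^{q+r}\sigma\equiv0$. But if $\Delta_1^{i+1}\sigma\equiv0$, then $\Delta_1^i\sigma$ is periodic and tends to $0$ at $-\infty$, so it vanishes too. We would arrive at $\sigma\equiv0$, contradicting (iii).

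Put
$$J=\Big\lfloor\frac M{4(2r+2)^q}\Big\rfloor,\qquad\varepsilon=J^{-p},\qquad B=J^{r+p}.$$
For large $M$ we have $J\ge2$ and $M/c\le J\le M$.

For $k\in I$, let $P_k$ be the Taylor polynomial of $g$ of degree $q$ at $k/J$. Its coefficients are bounded by $c$, because $k/J\in[-1,1]^r$. By Taylor's formula, for some $\xi$ on the segment from $k/J$ to $u$,

$$|g(u)-P_k(u)|=\Big|\sum_{|\nu|=q}\frac{\partial^\nu g(\xi)-\partial^\nu g(k/J)}{\nu!}\,(u-k/J)^\nu\Big|\le c\,\|u-k/J\|^p. \tag{8}$$

Let $\Phi_k$ be the function that Lemma 3 assigns to $P_k$, and define

$$\hat g(x)=\frac1\kappa\sum_{k\in I}\ \sum_{e\in\{0,1\}^r}(-1)^{|e|}\,\Phi_k\big(S_{k+e}(u),u\big),\qquad u=Ax. \tag{9}$$

*Its size.* By (7), $\hat g$ is a linear combination of at most $(2J)^r2^r(2r+2)^q\le M^r$ second-layer neurons. Each is fed by $2r$ first-layer neurons, namely $\sigma(B(Ju_j-k_j-e_j))$ and $\sigma(t_1+\varepsilon u_j)$ for $j=1,\dots,r$, whose arguments are affine in $x$. In the notation of (2), the weights satisfy

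$$|\mu_i|\le cJ^{pq},\qquad|\lambda_{i,j}|\le c,\qquad|\theta_{i,j,v}|\le cBJ=cJ^{r+p+1}.$$

Setting the unused weights to zero, we obtain $\hat g\in\mathcal F_{M,N,r,d,\alpha}$.

*Its error.* Fix $x\in Q$ and put $F_k=\Phi_k(\cdot,u)-g(u)\,\sigma^{(q)}$. By (9) and linearity,

$$\kappa\big(\hat g(x)-g(u)\big)=\sum_{k\in I}D_{k,u}F_k+g(u)\Big(\sum_{k\in I}D_{k,u}\sigma^{(q)}-\kappa\Big).$$

At most $4^r$ indices $k$ satisfy $\|Ju-k\|_\infty<2$. For these, Lemma 3 and (8) give $\|F_k\|_\infty\le cJ^{-p}$, hence $|D_{k,u}F_k|\le cJ^{-p}$. For every other $k$, Lemma 4 a) gives $|D_{k,u}F_k|\le c/B$, since $\operatorname{Lip}(F_k)\le c$ by Lemma 3. The last term is at most $c/B$ in absolute value by Lemma 4 b). Altogether,

$$|\hat g(x)-g(u)|\le c\Big(J^{-p}+\frac{J^r}B\Big)\le cM^{-p}.\qquad\square$$

### 3.3 Approximation of smooth generalized hierarchical interaction models by multilayer feedforward neural networks

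Because Theorem 2 holds at every point, it passes directly to compositions.

**Theorem 3.** *Let $m$ satisfy the model assumptions of Theorem 1, and let $Q\subset\mathbb R^d$ be bounded. There is a constant $c$ such that, whenever $M\ge c$ and $\alpha\ge cM^{d^*+1+p(q+1)}$, some $h\in\mathcal H^{(l)}$ satisfies $\|h-m\|_{\infty,Q}\le cM^{-p}$.*

**Proof.** We use induction on $l$. The case $l=0$ is Theorem 2 with $r=d^*$.

For $l\ge1$, write $m=\sum_kg_k(f_{1,k},\dots,f_{d^*,k})$. The induction hypothesis provides $\hat f_{j,k}\in\mathcal H^{(l-1)}$ with $\|\hat f_{j,k}-f_{j,k}\|_{\infty,Q}\le cM^{-p}$. The $f_{j,k}$ are continuous on $\mathbb R^d$, so $a=1+\max_{j,k}\|f_{j,k}\|_{\infty,Q}$ is finite. For large $M$, every $\hat f_{j,k}$ maps $Q$ into $[-a,a]$.

Theorem 2, with $A$ the identity matrix, provides $\hat g_k\in\mathcal F_{M,N,d^*,d^*,\alpha}$ within $cM^{-p}$ of $g_k$ on $[-a,a]^{d^*}$. Then $h=\sum_k\hat g_k(\hat f_{1,k},\dots,\hat f_{d^*,k})$ belongs to $\mathcal H^{(l)}$, and

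$$\|h-m\|_{\infty,Q}\le\sum_{k=1}^K\Big(\|\hat g_k-g_k\|_{\infty,[-a,a]^{d^*}}+L\sum_{j=1}^{d^*}\|\hat f_{j,k}-f_{j,k}\|_{\infty,Q}\Big)\le cM^{-p}.\qquad\square$$

### 3.4 Proof of Theorem 1

Let $Q=\operatorname{supp}(X)$, $\beta=c_2\log(n)$ and $\delta=1/n$, and let $n$ be large. Then $\|m\|_{\infty,Q}\le\beta$, since $m$ is continuous and $Q$ is bounded. From $y^2\le(2/c_1)e^{c_1y^2/2}$ we get

$$\tau=4\,\mathbf E\{Y^21_{\{|Y|>\beta\}}\}\le\frac8{c_1}\,e^{-c_1\beta^2/2}\,\mathbf Ee^{c_1Y^2}\le\frac1n.$$

Moreover, $\eta_n\le1$ and $2N+3\ge q+1$, so $\alpha_n\ge\log(n)\,M_n^{d^*+1+p(q+1)}$. Theorem 3 therefore applies and gives $\inf_{h\in\mathcal H^{(l)}}\|h-m\|_2^2\le cM_n^{-2p}$. Lemmas 1 and 2 now yield

$$\mathbf E\|m_n-m\|_2^2\le c\Big(M_n^{-2p}+\frac{\log(n)^3M_n^{d^*}}n+\frac{\log(n)}n\Big)\le c_3\log(n)^3\,n^{-\frac{2p}{2p+d^*}}.\qquad\square$$

## References

[1] Bagirov, A. M., Clausen, C., and Kohler, M. (2009). Estimation of a regression function by maxima of minima of linear functions. *IEEE Transactions on Information Theory*, **55**, pp. 833–845.

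[2] Barron, A. R. (1991). Complexity regularization with application to artificial neural networks. In: G. Roussas (ed.), *Nonparametric Functional Estimation and Related Topics*, pp. 561–576, Kluwer, Dordrecht.

[3] Bauer, B., and Kohler, M. (2019). On deep learning as a remedy for the curse of dimensionality in nonparametric regression. *Annals of Statistics*, **47**, pp. 2261–2285. Preprint dated March 23, 2017.

[4] Chui, C. K., Li, X., and Mhaskar, H. N. (1994). Neural networks for localized approximation. *Mathematics of Computation*, **63**, pp. 607–623.

[5] Costarelli, D., and Spigler, R. (2013). Multivariate neural network operators with sigmoidal activation functions. *Neural Networks*, **48**, pp. 72–77.

[6] De Ryck, T., Lanthaler, S., and Mishra, S. (2021). On the approximation of functions by tanh neural networks. *Neural Networks*, **143**, pp. 732–750.

[7] Gühring, I., and Raslan, M. (2021). Approximation rates for neural networks with encodable weights in smoothness spaces. *Neural Networks*, **134**, pp. 107–130.

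[8] Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer, New York.

[9] Kohler, M. (2025). On the rate of convergence of an over-parametrized deep neural network regression estimate learned by gradient descent. arXiv:2504.03405.

[10] Kohler, M., and Krzyżak, A. (2017). Nonparametric regression based on hierarchical interaction models. *IEEE Transactions on Information Theory*, **63**, pp. 1620–1630.

[11] Kohler, M., and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. *Annals of Statistics*, **49**, pp. 2231–2249.

[12] Langer, S. (2021). Approximating smooth functions by deep neural networks with sigmoid activation function. *Journal of Multivariate Analysis*, **182**, 104696.

[13] Lin, H. W., Tegmark, M., and Rolnick, D. (2017). Why does deep and cheap learning work so well? *Journal of Statistical Physics*, **168**, pp. 1223–1247.

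[14] Liu, Y., Wang, Z., Wu, L., and Zhang, S. (2026). Smoothness adaptivity in constant-depth neural networks: Optimal rates via smooth activations. arXiv:2602.19691.

[15] Mhaskar, H. N. (1993). Approximation properties of a multilayered feedforward artificial neural network. *Advances in Computational Mathematics*, **1**, pp. 61–80.

[16] Ohn, I., and Kim, Y. (2019). Smooth function approximation by deep neural networks with general activation functions. *Entropy*, **21**, 627.

[17] Pinkus, A. (1999). Approximation theory of the MLP model in neural networks. *Acta Numerica*, **8**, pp. 143–195.

[18] Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics*, **48**, pp. 1875–1897.

[19] Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, **10**, pp. 1040–1053.

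[20] Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks*, **94**, pp. 103–114.
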